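\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Induction Hypothesis}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Attn}{\mathbf{Attn}}

\title{Sharp Training Times for Masked Autoencoding\\ with One-Layer Vision Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

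\begin{document}
\maketitle

\begin{abstract}
Huang, Wen, Chi and Liang proved that gradient descent on the masked autoencoder (MAE) loss teaches a one-layer vision transformer to attend, from each masked patch, to the area that contains it. Their theorem needs an information gap condition and at most polylogarithmically many clusters. Its iteration bound is a polynomial whose degree grows with the ratio $r$ of the largest to the smallest feature amplitude. We remove the gap condition and determine the training time up to constant factors for every amplitude law. With $K$ clusters, step size $\eta\le1$ and a target area of visible mass $\rho$, the worst-case time to reach loss $\epsilon$ is
\[
\Theta\Big(\tfrac K\eta\Big[\rho^{-1}+\epsilon^{-1}+\rho^{-\frac{2(r-1)}{2r+1}}\epsilon^{-\frac{2r}{2r+1}}\Big]\Big).
\]
The third term comes from a second plateau and is absent for any fixed law. The bounds also hold for stochastic gradient descent with batch size one, for areas of many different sizes, and for polynomially many clusters. Our range of $K$ is optimal up to logarithmic factors: beyond it, attention can take a positional shortcut that speeds up most clusters and delays another.
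\end{abstract}

\section{Introduction}

A masked autoencoder \cite{he} is trained to fill in the hidden patches of an image. Vision transformers (ViTs) trained in this way attend to different regions from different query patches, whereas contrastive training tends to give all queries the same attention map \cite{park}.

Huang, Wen, Chi and Liang \cite{hwcl} explained this behavior in a one-layer model. Their images have $P$ patches and come from $K$ clusters. Each cluster has one global area of $\Theta(P^{\kappa_c})$ patches and many local areas of $\Theta(P^{\kappa_s})$ patches. An area carries a single feature with a random amplitude in $[L,U]$. With $r=U/L$, their main theorem \cite[Theorem 4.1]{hwcl} says that gradient descent (GD) with step size $\eta$ reaches excess loss $\epsilon$ on each patch within
\begin{equation}\label{eq:old}
O\Big(\frac{\log P}{\eta}\,P^{\max\{2(r-1),1\}(1-\kappa_s)}+\frac{1}{\eta\epsilon}\log\frac P\epsilon\Big)
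\end{equation}
iterations. It assumes that $K$ and $\log(1/\epsilon)$ are polylogarithmic in $P$, and that the \emph{information gap} $\Delta=(1-\kappa_s)-2(1-\kappa_c)$ is bounded away from zero. The authors suggest in a footnote that the last condition might be relaxed.

The theorem comes without a lower bound. For $r=10$, $\kappa_s=1/2$ and constant $K,\eta,\epsilon$, it allows $P^9\log P$ iterations. We will see that the true order is $P^{1/2}$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Research questions.} How long does masked pretraining take to learn an area? Which conditions on the data are needed for it to learn in this way?}}
\end{center}

\paragraph{Contributions.} We keep the architecture, loss and initialization of \cite{hwcl}.
\begin{enumerate}
\item We prove matching upper and lower bounds on the training time for every amplitude law, with no condition on $\Delta$ (Theorem~\ref{thm:main}). They cover GD and stochastic gradient descent (SGD), polynomially many clusters and a much wider class of partitions. Above a constant masking ratio, the areas other than the target may have arbitrary sizes.
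\item We compute the worst case over amplitude laws (Theorem~\ref{thm:tau} and Corollary~\ref{cor:two}). The exponent of $P$ never exceeds $1-\kappa_s$, whatever the value of $r$.
\item We describe the suppression of the global feature by one formula that is valid for all $\Delta$, including $\Delta=0$ (Theorem~\ref{thm:dyn}).
\item We show that $K\approx P^{\kappa_s}$ is a threshold. Above it, both of our bounds can fail and positional correlations can become large (Theorem~\ref{thm:many}).
\end{enumerate}

\paragraph{Notation.} Fix $0<L<U$ and a lower bound $\gamma_0>0$ on the masking ratio. The letters $c,C$ denote positive constants that depend only on $L,U,\gamma_0$ and may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp,O,\Theta$ hide such constants. In statements about the two-scale model of Definition~\ref{def:two}, constants may also depend on the fixed parameters of that model. We always take $P$ sufficiently large.

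\section{Problem Setup}

\subsection{Data distribution}

\begin{definition}[Images]\label{def:data}
Let $\cP$ be a set of $P$ patches. Each cluster $k\in[K]$ has its own partition of $\cP$ into areas $\cP_{k,j}$ and its own features $v_{k,j}\in\mathbb R^d$. The features and the positional encodings $(e_q)_{q\in\cP}$ form an orthonormal family. To draw an image $X$, choose $k$ uniformly, draw amplitudes $z_j\in[L,U]$, and set $X_q=z_jv_{k,j}$ for $q\in\cP_{k,j}$. The joint law of the amplitudes is arbitrary and may depend on $k$ and $P$.
\end{definition}

The mask $\cM$ is a uniformly random set of $\gamma P$ patches, independent of $X$, where $\gamma\in[\gamma_0,1)$. The other patches are \emph{visible}. The \emph{visible mass} of an area is $\rho_{k,j}=(1-\gamma)|\cP_{k,j}|/P$.

\begin{definition}[Two-scale model \cite{hwcl}]\label{def:two}
The ratio $\gamma$ is fixed, $|\cP_{k,1}|=\Theta(P^{\kappa_c})$, and $|\cP_{k,j}|=\Theta(P^{\kappa_s})$ for $j>1$. Here $\kappa_c\in[0.5005,1]$ and $\kappa_s\in[0.001,0.5]$. Area $1$ is \emph{global} and the others are \emph{local}.
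\end{definition}

\subsection{Masked reconstruction with transformers}

\paragraph{Architecture.} Put $x_q=X_q\one\{q\notin\cM\}$. The model has one parameter $Q\in\mathbb R^{d\times d}$. Its attention scores, output and loss at patch $p$ are
\[
a_{p\to q}=\frac{\exp\big((x_p+e_p)^\top Q(x_q+e_q)\big)}{\sum_{q'}\exp\big((x_p+e_p)^\top Q(x_{q'}+e_{q'})\big)},\qquad
F_p=\sum_q a_{p\to q}x_q,\qquad \ell_p=\tfrac12\|F_p-X_p\|^2 .
\]

\paragraph{Objective.} We measure the error for each cluster and patch by
\[
\cL_{k,p}(Q)=\E[\ell_p\mid \text{cluster }k,\ p\in\cM].
\]
The patch-level loss of \cite{hwcl} is $\cL_p=\E[\one\{p\in\cM\}\ell_p]=\frac\gamma K\sum_k\cL_{k,p}$. We write $\cL_p^\star=\inf_Q\cL_p(Q)\ge0$.

\paragraph{Training algorithm.} Starting from $Q^{(0)}=0$, we iterate
\[
Q^{(t+1)}=Q^{(t)}-\eta\,\E_{(X,\cM)\sim\mu_t}\Big[\sum_{p\in\cM}\nabla_Q\ell_p(Q^{(t)})\Big].
\]
For GD, $\mu_t$ is the population law. For SGD, it is the empirical law of a fresh i.i.d.\ batch of any size.

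\section{Warmup: A Scalar Model of Area Attention}\label{sec:warm}

Fix a patch $p$ for the rest of the paper. In cluster $k$, the area $\cP_{k,n_k}$ containing $p$ is the \emph{target}, and the other areas are \emph{distractors}. Write $\rho_k=\rho_{k,n_k}$. Let $\Attn_{k,p}$ be the total attention that $p$, when masked, pays to the visible target patches. As in \cite{hwcl}, the \emph{feature-position} (FP) and \emph{position-position} (PP) correlations are
\[
\Phi_{k,j}=e_p^\top Qv_{k,j},\qquad \Upsilon_q=e_p^\top Qe_q .
\]

Suppose for a moment that $\Phi_{k,n_k}=x$ is the only nonzero correlation. An image with target amplitude $z$ then has $\Attn_{k,p}$ roughly equal to
\[
\sigma(z,x)=\frac{\rho e^{zx}}{1+\rho e^{zx}},\qquad \rho=\rho_k .
\]
The loss and the gradient in $x$ should therefore be comparable to
\[
\lambda(x)=\E_z\big[(1-\sigma(z,x))^2\big]\qquad\text{and}\qquad g(x)=\E_z\big[\sigma(z,x)(1-\sigma(z,x))^2\big].
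\]

\begin{definition}[Intrinsic time]
For $\rho\in(0,1]$ and a law of $z$ on $[L,U]$, let
\[
H(x)=\int_0^x\frac{dy}{g(y)},\qquad R(\epsilon)=\min\{x\ge0:\lambda(x)\le\epsilon\},\qquad \tau(\epsilon)=H(R(\epsilon)).
\]
We write $H_k$ and $\tau_k$ when $\rho=\rho_k$ and $z$ is the target amplitude in cluster $k$.
\end{definition}

Thus $\tau(\epsilon)$ is the time that the flow $x'=g(x)$ needs to bring $\lambda$ down to $\epsilon$. In actual training all correlations move, and the PP correlations couple the clusters. Our main theorem shows that $\tau_k$ still gives the training time.

\section{Statements of Main Results}

Given $\epsilon\in(0,1)$, put
\[
M=P/\epsilon,\qquad \bar\eta=\max\{1,\eta\},\qquad \Lambda=\bar\eta\log M,\qquad \bar T=\lceil M^4/\eta\rceil .
\]
Let $c_0>0$ be a sufficiently small constant depending only on $L,U,\gamma_0$, and let $\delta=c_0/\bar\eta$. A distractor $j$ of cluster $k$ is \emph{large} if
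\[
\rho_{k,j}>\theta_k:=\delta\,(1/\rho_k+\Lambda)^{-1/2},
\]
and \emph{small} otherwise.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item $\eta\le P^{1/5}$, $\Lambda\le\sqrt P$, and $\Lambda\sum_{k}(\rho_kP)^{-1}\le c_0$.
\item In each cluster, the large distractors other than one largest distractor have total visible mass at most $\delta$.
\end{enumerate}
\end{assumption}

Take $\eta\le1$. For bounded $K$, part (a) allows target areas with only $\Theta(\log(P/\epsilon))$ visible patches. Part (b) allows one distractor of any size, any number of small ones, and any further distractors that together cover a fraction $c_0$ of the image. It holds for \emph{every} partition when $\gamma\ge1-c_0$.

\subsection{Matching bounds on the training time}

\begin{theorem}[Training time]\label{thm:main}
Under Assumption~\ref{ass}, the following hold for every cluster $k$. Let
\[
T_k^\star=C\,\frac K\eta\,\tau_k(c\epsilon)+C\,\one\{\eta>1\}\log M,
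\]
which is smaller than $\bar T$.
\begin{enumerate}
\item \textbf{Convergence.} GD satisfies $\cL_{k,p}(Q^{(t)})\le\epsilon$ for $T_k^\star\le t\le\bar T$. Hence $\cL_p(Q^{(t)})-\cL_p^\star\le\epsilon$ for $\max_kT_k^\star\le t\le\bar T$.
\item \textbf{Lower bound.} If $\eta\le1$, GD satisfies $\cL_{k,p}(Q^{(t)})>\epsilon$ for all $t<c\frac K\eta\tau_k(C\epsilon)$.
\item \textbf{Area-wide attention.} For $T_k^\star\le t\le \bar T$, conditionally on cluster $k$ and $p\in\cM$, we have $\E(1-\Attn_{k,p})^2\lesssim\epsilon$. Outside a set of masks of probability at most $M^{-20}$, an image with target amplitude $z$ satisfies
\[
(1-\Attn_{k,p})^2\lesssim \epsilon/\PP(z_{n_k}\le z).
\]
\item \textbf{SGD.} Let $\eta\le1$ and $\beta\in(0,1)$. With probability at least $1-\beta-M^{-5}$, SGD satisfies parts 1 and 3 for cluster $k$, with $T_k^\star$ multiplied by $\log(e/\beta)$. With probability at least $1-\beta-M^{-5}$, it satisfies part 2 with the time bound multiplied by $\beta$.
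\end{enumerate}
\end{theorem}

The attention bound in \cite{hwcl} is stated without reference to the amplitude. Remark~\ref{rem:unif} shows that some dependence on the amplitude, as in part 3, is necessary.

We next evaluate $\tau$. Define
\[
\Psi(\rho,\epsilon)=\frac1\rho+\frac1\epsilon+\rho^{-\frac{2(r-1)}{2r+1}}\,\epsilon^{-\frac{2r}{2r+1}} .
\]

\begin{theorem}[Size of the intrinsic time]\label{thm:tau}
Let $0<\rho\le1$ and $0<\epsilon\le1/8$.
\begin{enumerate}[a.]
\item Every law on $[L,U]$ satisfies $1/\rho+1/\epsilon\lesssim\tau(\epsilon)\lesssim\Psi(\rho,\epsilon)$.
\item The law with $\PP(z=L)=8\epsilon=1-\PP(z=U)$ satisfies $\tau(\epsilon)\asymp\Psi(\rho,\epsilon)$.
\item Let $z_*$ be the essential infimum of $z$ and $\pi=\PP(z\le\frac32z_*)>0$. Then $\tau(\epsilon)\lesssim1/(\pi\rho)+1/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Two-scale model, any information gap]\label{cor:two}
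In the two-scale model, suppose that $\eta\le P^{1/5}$ and $K\Lambda\le cP^{\kappa_s}$. Then Assumption~\ref{ass} holds for every patch $p$, and GD reaches $\cL_p-\cL_p^\star\le\epsilon$ in
\begin{equation}\label{eq:new}
O\Big(\frac K\eta\Big[P^{1-\kappa_s}+\frac1\epsilon+P^{\frac{2(r-1)}{2r+1}(1-\kappa_s)}\epsilon^{-\frac{2r}{2r+1}}\Big]\Big)
\end{equation}
iterations, plus $O(\log M)$ if $\eta>1$.

Suppose further that $\eta\le1$, $\epsilon\le c$, and $p$ is local in every cluster. Then \eqref{eq:new} is attained, up to a constant factor, by some amplitude law. If the target amplitudes have one fixed law, the number of iterations is $\Theta\big(\frac K\eta(P^{1-\kappa_s}+1/\epsilon)\big)$, with constants depending on that law.
\end{corollary}

\paragraph{Comparison with the earlier bound.} The bound \eqref{eq:old} does not display the factor $K$, which our lower bound shows to be necessary, so we compare at bounded $K$. Besides removing the logarithms, \eqref{eq:new} replaces $P^{2(r-1)(1-\kappa_s)}$ by its weighted geometric mean with $1/\epsilon$, in which it has weight $1/(2r+1)$. This third term cannot be dropped when $r>3/2$. At $\epsilon=P^{-(1-\kappa_s)}$ it exceeds the other two by a power of $P$.

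\subsection{One formula for all information gaps}

\begin{theorem}[Dynamics of the correlations]\label{thm:dyn}
Run GD in the two-scale model with $\eta\le1$, $K\Lambda\le cP^{\kappa_s}$ and $\Lambda\le P^{\kappa_c-\kappa_s}$. If $p$ is local in cluster $k$, then for all $t\le\bar T$:
\begin{enumerate}[a.]
\item $\Phi^{(t)}_{k,n_k}$ is nondecreasing, and $H_k(\Phi^{(t)}_{k,n_k})\asymp\eta t/K$;
\item $-\Phi^{(t)}_{k,1}=\Theta\Big(\log\big(1+P^{-2(1-\kappa_c)}\min\{\eta t/K,\,P^{1-\kappa_s}\}\big)\Big)+O(P^{-10})$;
\item $|\Phi^{(t)}_{k,j}|\lesssim\Lambda P^{\kappa_s-1}$ for $j\notin\{1,n_k\}$, and $|\Upsilon_q^{(t)}|\lesssim K\Lambda P^{-\kappa_s}$ for all $q$.
\end{enumerate}
\end{theorem}

The global correlation therefore settles at $-\Theta(\log(1+P^\Delta))$. This recovers the two regimes of \cite[Theorem 4.2]{hwcl} and joins them through $\Delta=0$, where the correlation has constant order.

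\subsection{Many clusters create a positional shortcut}

Consider the following two-scale instance with $\Delta\le0$ and all amplitudes equal to $L$. Split $\cP\setminus\{p\}$ into one cell of size $\Theta(P^{\kappa_c})$ and cells of size $\Theta(P^{\kappa_s})$. Let $\cT$ and $\cT'$ be two of the latter. Every cluster uses these cells as its areas. The patch $p$ joins $\cT$ in clusters $1,\dots,K-1$, and joins $\cT'$ in cluster $K$. Put $D=K/|\cT|$. For a small fixed $\epsilon$, the formula of Theorem~\ref{thm:main} would give every cluster the training time $\Theta(DP/\eta)$.

\begin{theorem}[The range of $K$ is nearly optimal]\label{thm:many}
Fix $\epsilon>0$. In this instance, let $\eta\le1$, $D\ge\log^2P$ and $K\le P$. There are constants $c_\epsilon,C_\epsilon>0$ such that for
\[
C_\epsilon P/\eta\le t\le c_\epsilon D^2P/\eta
\]
GD satisfies $\cL_{k,p}(Q^{(t)})\le\epsilon$ for all $k<K$, $\ \cL_{K,p}(Q^{(t)})\ge L^2/4$, and $\Upsilon^{(t)}_q\ge\log(P/|\cT|)$ for all $q\in\cT$.
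\end{theorem}

So the majority is faster than the formula by a factor $\Omega(D)$, and the last cluster is slower by a factor $\Omega(D)$. For fixed $\epsilon$, the formula always holds when $K\le cP^{\kappa_s}/\log P$, and it can fail in both directions at $K\asymp P^{\kappa_s}\log^2P$.

\section{Overview of the Proof Techniques}

The proof in \cite{hwcl} divides training into phases according to which gradient is largest, and uses the gap condition to separate these gradients. We use one induction hypothesis for the whole run: all PP correlations are bounded, and all distractor correlations are bounded \emph{from above}. A constant fraction of the patches is masked, and these patches keep the softmax denominator from collapsing. The hypothesis is thus enough to make the scalar model accurate up to constants.

\paragraph{A budget for the accumulated error.} Any reconstruction error raises the target correlation. This bounds the total error $V$ incurred during training by $O(1/\rho+\Lambda)$, however long the run is. Each cluster then changes a PP correlation by $O(\Lambda/(\rho P))$, which explains Assumption~\ref{ass}(a).

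\paragraph{Excursions of the distractors.} A distractor is pushed down by its own squared attention and up by that of the other distractors. Over a time interval with accumulated error $V$, the upward push on a distractor of mass $\rho_j$ is essentially a small multiple of $\rho_j\sqrt V$. While its correlation is positive, the downward push is of order $\rho_j^2V$. The difference has a small upper bound that does not depend on $V$. This argument and the previous one hold along each sample path, so they apply to SGD.

\paragraph{The second plateau.} Suppose that the amplitude $L$ has probability of order $\epsilon$. Images with amplitude $U$ are learned first, and their gradient then decays as $\rho^{-2}e^{-2Ux}$. The rare images contribute only about $\epsilon\rho e^{Lx}$. The sum has a local minimum near the point where the two are equal. The time spent there is the third term of $\Psi$.

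\section{Related Work}

\paragraph{Theory of masked pretraining.} The closest work is \cite{hwcl}. We take from it the model, the FP and PP coordinates, the gradient identities, and the plan of an induction restricted to typical masks. We know of no later improvement of its MAE theorem. Its data model extends that of \cite{jsl}. Other recent work relates masking to contrastive objectives \cite{zzww} or studies mask resampling \cite{mbz}.

\paragraph{Training dynamics of attention.} A phase analysis with imbalanced features was developed for in-context learning in \cite{hcl}. For sparse token selection, \cite{wwhl} gives a rate of $O(\log t/t)$. Matching $\Theta(1/t)$ bounds are proved in \cite{zzgc} for position-only attention on Gaussian inputs. There the attention weights do not depend on the input, whereas our second plateau arises from that dependence. Preconditioned training of softmax attention is studied in \cite{gsb}. Our change of variables $H$ is the standard device of variable drift analysis \cite{joh}.

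\paragraph{Positional attention and imbalance.} A transition between positional and semantic attention appears in \cite{cbkz}, for minimizers of an empirical loss in a different model. The delay of minority groups under GD is studied in general terms in \cite{bbbl}. Theorem~\ref{thm:many} exhibits related effects along the MAE trajectory, with the number of clusters as the control parameter.

\section{Conclusion}

We determined the training time of the one-layer MAE model of \cite{hwcl} up to constants. The information gap does not affect its order, the amplitude ratio matters only through rare weak images, and the mechanism persists until the number of clusters is close to the size of a local area.

Our lower bounds concern GD and SGD with a constant step size $\eta\le1$ and zero initialization. We do not know whether Assumption~\ref{ass}(b) can be dropped at low masking ratios, or what the general training time is above the threshold in $K$. We have not revisited the contrastive learning theorem of \cite{hwcl}.

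\begin{thebibliography}{99}
\bibitem{bbbl} F.~Bachoc, J.~Bolte, R.~Boustany and J.-M.~Loubes. When majority rules, minority loses: bias amplification of gradient descent. arXiv:2505.13122, 2025.
\bibitem{cbkz} H.~Cui, F.~Behrens, F.~Krzakala and L.~Zdeborov\'a. A phase transition between positional and semantic learning in a solvable model of dot-product attention. arXiv:2402.03902, 2024.
\bibitem{gsb} G.~Goel, M.~Soltanolkotabi and P.~Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514, 2026.
\bibitem{he} K.~He, X.~Chen, S.~Xie, Y.~Li, P.~Doll\'ar and R.~Girshick. Masked autoencoders are scalable vision learners. CVPR, 2022.
\bibitem{hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{hcl} Y.~Huang, Y.~Cheng and Y.~Liang. In-context convergence of transformers. arXiv:2310.05249, 2023.
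\bibitem{hwcl} Y.~Huang, Z.~Wen, Y.~Chi and Y.~Liang. A theoretical analysis of self-supervised learning for vision transformers. ICLR, 2025. arXiv:2403.02233.
\bibitem{jsl} S.~Jelassi, M.~Sander and Y.~Li. Vision transformers provably learn spatial structure. NeurIPS, 2022.
\bibitem{joh} D.~Johannsen. \emph{Random Combinatorial Structures and Randomized Search Heuristics}. PhD thesis, Universit\"at des Saarlandes, 2010.
\bibitem{mbz} J.~Medina Moreira, L.~Bardone and L.~Zdeborov\'a. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578, 2026.
\bibitem{park} N.~Park, W.~Kim, B.~Heo, T.~Kim and S.~Yun. What do self-supervised vision transformers learn? ICLR, 2023.
\bibitem{wwhl} Z.~Wang, S.~Wei, D.~Hsu and J.~D.~Lee. Transformers provably learn sparse token selection while fully-connected nets cannot. ICML, 2024.
\bibitem{zzgc} C.~Zhang, Q.~Zhao, Q.~Gu and Y.~Cao. Transformers trained via gradient descent can provably learn a class of teacher models. ICLR, 2026. arXiv:2603.22801.
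\bibitem{zzww} Q.~Zhang, R.~Zhou, Y.~Wang and Y.~Wang. A theoretical framework for masked pretraining (MPT). \emph{J. Mach. Learn. Res.} 27, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the Training Time Bounds}

\subsection{The scalar model: proof of Theorem~\ref{thm:tau}}

Write $f=\sigma(1-\sigma)^2$ and $R=R(\epsilon)$. Since $\lambda(x)\ge(1+e^{Ux})^{-2}$ and $\epsilon\le1/8$, we have $R\ge1/(2U)$ and $\lambda(R)=\epsilon$. With $y=\rho e^{zx}$ we have $f=y/(1+y)^3$, so
\begin{equation}\label{eq:f}
f\le\min\{y,y^{-2}\},\qquad 1/f\le4(y^{-1}+y^2).
\end{equation}
Also $\partial_x\log f=z(1-3\sigma)$, which gives
\begin{equation}\label{eq:slow}
|(\log g)'|\le2U .
\end{equation}

\paragraph{Lower bound in a.} On $[0,1/(2U)]$ we have $g\lesssim\rho$, so $\tau\gtrsim1/\rho$. Next, $-\lambda'=2\E[zf]\le2Ug$ and $g\le\lambda$. Hence $(1/\lambda)'\le2U/g$. Integrating over $[0,R]$ gives $2U\tau\ge1/\epsilon-4\ge1/(2\epsilon)$.

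\paragraph{Upper bound in a.} Let $x_0\ge0$. By \eqref{eq:f}, $1/g(x)\le4(e^{-Lx}/\rho+\rho^2e^{2Ux})$, and thus
\[
H(x_0)\lesssim1/\rho+\rho^2e^{2Ux_0}.
\]
Put $w=(1-\sigma(z,R))^2\le1$, so that $\E w=\epsilon$. Cauchy--Schwarz gives $\epsilon^2\le g(x)\,\E[w^2/f(z,x)]$. If $x_0\le R$, then \eqref{eq:f} and $\rho^2e^{2zR}\le1/w$ yield
\begin{equation}\label{eq:tail}
\int_{x_0}^R\frac{dx}{g(x)}\lesssim\frac1{\epsilon^2}\,\E\Big[w^2\Big(\frac{e^{-zx_0}}\rho+\frac1w\Big)\Big]\le\frac1\epsilon\Big(\frac{e^{-z_*x_0}}{\rho}+1\Big),
\end{equation}
where $z_*\ge L$. Choose $x_0$ by $e^{(2U+L)x_0}=1/(\rho^3\epsilon)$. Then
\[
G:=\rho^2e^{2Ux_0}=\frac{e^{-Lx_0}}{\rho\epsilon}=\rho^{-\frac{2(r-1)}{2r+1}}\epsilon^{-\frac{2r}{2r+1}},
\]
and the two estimates give $\tau\lesssim\Psi$. If $x_0>R$, the first estimate suffices.

\paragraph{Part b.} It remains to show $\tau\gtrsim G$. Put $x_L=L^{-1}\log(1/\rho)$. If $x_0<1$ then $G\lesssim1$, and if $x_0>x_L$ then $G\le1/\epsilon$. Part a covers both cases. Otherwise $[x_0-1,x_0]\subset[0,R]$, because $\lambda(x_L)\ge8\epsilon/4>\epsilon$. On this interval \eqref{eq:f} gives
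\[
g(x)\le8\epsilon\rho e^{Lx}+\rho^{-2}e^{-2Ux}\lesssim1/G .
\]

\paragraph{Part c.} Put $x_1=z_*^{-1}\log(1/\rho)$. Restricting the expectation in $g$ to $z\le\frac32z_*$ gives $1/g(x)\le\frac4\pi(e^{-z_*x}/\rho+\rho^2e^{3z_*x})$. Hence $H(x_1)\lesssim1/(\pi\rho)$. If $x_1<R$, then \eqref{eq:tail} with $x_1$ in place of $x_0$ bounds the rest of the integral by $O(1/\epsilon)$. \qed

\subsection{Preliminaries}\label{app:pre}

In Sections~\ref{app:pre}--\ref{app:main}, no implied constant depends on $c_0$. We first choose $c_0$ small and then $P$ large.

Fix a cluster $k$ and drop it from the notation. Let $z$, $\rho$ and $\phi$ be the amplitude, visible mass and FP correlation of the target. Let $z_j$, $\rho_j$ and $\phi_j$ be those of distractor $j$. The indices $i,j$ range over distractors. For a sample with $p\in\cM$, let $a_q=a_{p\to q}$, let $A_j$ be the attention on the visible patches of area $j$, and put
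\[
A=\Attn_{k,p},\qquad B=1-A,\qquad S=\sum_jz_j^2A_j^2\le U^2B^2 .
\]
We write $x(t)$ for the value of a quantity $x$ at step $t$, and $\dot x(t)=x(t+1)-x(t)$.

\begin{lemma}[Gradients; cf.\ \cite{hwcl}]\label{lem:grad}
For a sample from cluster $k$ with $p\in\cM$, we have $2\ell_p=z^2B^2+S\asymp B^2$. Define
\[
h_q=\begin{cases}z^2B^2+S&\text{if $q$ is visible and in the target},\\
S-z_j^2A_j-z^2AB&\text{if $q$ is visible and in distractor $j$},\\
S-z^2AB&\text{if $q$ is masked}.\end{cases}
\]
Up to a factor of $\eta$ times its weight under $\mu_t$, the sample contributes
\[
a_qh_q\ \text{ to }\dot\Upsilon_q,\qquad zA(z^2B^2+S)\ \text{ to }\dot\phi,\qquad z_jA_j(S-z_j^2A_j-z^2AB)\ \text{ to }\dot\phi_j .
\]
It contributes nothing to the FP correlations of other clusters. Samples with $p\notin\cM$ contribute nothing. Moreover, $\sum_qa_qh_q=0$.
\end{lemma}

\begin{proof}
A masked query $p'$ enters the model as $e_{p'}$, so $\nabla_Q\ell_{p'}$ has the form $e_{p'}w^\top$. Hence only $\ell_p$ changes $e_p^\top Q$. The logit of $q$ is $\Upsilon_q$, plus the amplitude times the FP correlation of its area if $q$ is visible. The derivative of $F_p$ in this logit is $a_q(x_q-F_p)$. So the derivative of $-\ell_p$ is $a_q\langle x_q-F_p,X_p-F_p\rangle$, and these derivatives sum to zero. Substituting $F_p=zAv_{k,n_k}+\sum_jz_jA_jv_{k,j}$ gives the formulas.
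\end{proof}

In particular, $\phi$ is nonnegative and nondecreasing, and every contribution is $O(1)$. If $q$ is not a visible target patch, then $|h_q|\lesssim B$.

\paragraph{Good masks.} Put $\rho_\circ=\Lambda/(c_0P)$ and $\bar\rho_j=\max\{\rho_j,\rho_\circ\}$. Assumption~\ref{ass}(a) gives $K\le P$, $\rho\ge\rho_\circ$ and $1/\rho+\Lambda\le2P/\Lambda$. Therefore
\[
\theta/\rho_\circ\ge c_0\delta\sqrt{P/(2\Lambda)}\ge c_0^2P^{1/20}/\sqrt2\ge1 .
\]
So $\bar\rho_j\le\theta\le\delta$ for small distractors, and $\bar\rho_j=\rho_j$ for large ones.

Call a mask \emph{good} for the cluster if each area, of visible mass $\rho'$ say, has at most $2P\max\{\rho',\rho_\circ\}$ visible patches, and at least $P\rho'/2$ when $\rho'\ge\rho_\circ$. Chernoff bounds hold for sampling without replacement \cite[Theorem 4]{hoe}. That is, a hypergeometric variable $Y$ satisfies $\PP(Y\ge2m)\le e^{-m/3}$ for $m\ge\E Y$, and $\PP(Y\le\E Y/2)\le e^{-\E Y/8}$. Hence
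\[
\PP(\text{bad}\mid\text{cluster }k,\ p\in\cM)\le\frac{2P}{\gamma_0}e^{-\Lambda/(8c_0)}\le\xi:=e^{-\Lambda/(10c_0)}\le M^{-20}.
\]

For a function $Y$ of the sample and of $Q^{(s)}$, define
\[
\langle Y\rangle_s=\eta\,\E_{\mu_s}\big[Y\,\one\{\text{cluster }k,\ p\in\cM,\ \text{good mask}\}\big].
\]
Let $b_s$ be $\eta$ times the $\mu_s$-probability that $p\in\cM$ and the mask is bad for the cluster of the sample. Bad samples change each correlation by $O(b_s)$ in step $s$. Put
\[
W_t=\sum_{s<t}b_s,\qquad \cG_t=\{W_t\le M^{-10}\}.
\]
We have $\E W_{\bar T}\le\eta\bar T\xi\le2M^{-16}$. So $\cG_{\bar T}$ always holds for GD, and it holds with probability at least $1-M^{-5}$ for SGD.

\subsection{The induction hypothesis}

\begin{hypothesis}\label{ih}
We have $|\Upsilon_q|\le1$ for all $q$, and $\Phi_{k,j}\le1$ for all $k$ and all $j\ne n_k$.
\end{hypothesis}

\begin{lemma}[Attention scores]\label{lem:attn}
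Suppose that Hypothesis~\ref{ih} holds and $\phi\ge0$. For all amplitudes and every good mask with $p\in\cM$:
\begin{enumerate}[(i)]
\item $A\asymp\sigma(z,\phi)$ and $B\asymp1-\sigma(z,\phi)$;
\item $a_q\lesssim A/(\rho P)$ for visible target patches, and $a_q\lesssim B/P$ for all other patches;
\item $A_j\lesssim B\bar\rho_je^{L\phi_j}\lesssim B\bar\rho_j$ and $1-A_j\gtrsim1$;
\item $A_j\gtrsim B\rho_je^{U\min\{\phi_j,0\}}$ if $\rho_j\ge\rho_\circ$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:loss}
\lambda(\phi)\lesssim\cL_{k,p}\lesssim\lambda(\phi)+\xi .
\end{equation}
\end{lemma}

\begin{proof}
Call the exponential of a logit the weight of the patch. Each of the $\gamma P$ masked patches has weight $\asymp1$. A visible patch of distractor $j$ has weight $\asymp e^{z_j\phi_j}\lesssim1$. So the patches outside the visible target have total weight $\asymp P$, and they share the attention $B$. The visible target has $\asymp\rho P$ patches, each of weight $\asymp e^{z\phi}$.

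This gives $A/B\asymp\rho e^{z\phi}$ and all the bounds on $a_q$ and $A_j$. Also, $A_j$ is at most a constant times the attention on masked patches, which is at most $1-A_j$. Hence $1-A_j\gtrsim1$. Finally, \eqref{eq:loss} follows from $\ell_p\asymp B^2$ and the independence of the mask and the amplitudes.
\end{proof}

\emph{In the next three lemmas we assume that $t\le\bar T$, that $\cG_t$ holds, and that Hypothesis~\ref{ih} holds at all times $s<t$.} For an interval of integers $I\subset[0,t)$, put
\[
V(I)=\sum_{s\in I}\langle B^2\rangle_s,\qquad u_j(I)=\sum_{s\in I}\langle A_j^2\rangle_s,\qquad u=\sum_ju_j,\qquad u_{-j}=u-u_j .
\]

\begin{lemma}[Error budget and PP correlations]\label{lem:budget}
We have
\[
\sum_{s<t}\langle AB^2\rangle_s\lesssim\phi(t)\lesssim\Lambda,\qquad V([0,t))\lesssim\frac1\rho+\Lambda,\qquad |\Upsilon_q(t)|\lesssim\Lambda\sum_k\frac1{\rho_kP}.
\]
\end{lemma}

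\begin{proof}
Lemma~\ref{lem:grad} gives $\langle AB^2\rangle_s\lesssim\dot\phi(s)\lesssim\langle AB^2\rangle_s+b_s$. Once $\phi\ge\frac3L\log M$, Lemma~\ref{lem:attn}(i) and $1/\rho\le P$ give $B^2\lesssim M^{-4}$. All later steps together then add $O(\eta\bar TM^{-4}+W_t)=O(1)$ to $\phi$. The step that crosses this level adds $O(\eta)$. Hence $\phi(t)\lesssim\Lambda$.

Since $1/A\lesssim1+e^{-L\phi}/\rho$, we have
\[
\langle B^2\rangle_s\lesssim\big(1+e^{-L\phi(s)}/\rho\big)\dot\phi(s).
\]
Steps with $\phi(s)>L^{-1}\log P$ therefore contribute $O(\Lambda)$ to $V$. Steps with $\dot\phi(s)\le1$ contribute $O(\Lambda+1/\rho)$, by comparison with $\int_0^\infty e^{-Lx}dx$. There are $O(\log P)$ other steps, and each contributes at most $\eta$. This proves the bound on $V$.

By Lemma~\ref{lem:attn}(ii), $|a_qh_q|\lesssim AB^2/(\rho P)+B^2/P$. So the good samples of cluster $k$ move $\Upsilon_q$ by at most a constant times
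\[
\frac{\Lambda}{\rho P}+\frac{1/\rho+\Lambda}{P}\lesssim\frac\Lambda{\rho P}
\]
in total. Sum over $k$ and add $O(W_t)=O(1/P)$.
\end{proof}

We turn to the distractors. Since $S-z_j^2A_j=\sum_{i\ne j}z_i^2A_i^2-z_j^2A_j(1-A_j)$, Lemmas~\ref{lem:grad} and~\ref{lem:attn}(iii) give
\begin{equation}\label{eq:dj}
\dot\phi_j(s)\le C\bar\rho_j\sum_{i\ne j}\langle A_i^2\rangle_s-c\langle A_j^2\rangle_s+Cb_s .
\end{equation}
Let $*$ denote the large distractor exempted in Assumption~\ref{ass}(b). If there is no large distractor, set $u_*=0$ and $u_{-*}=u$.

\begin{lemma}[Accumulated distractor attention]\label{lem:u}
Let $I\subset[0,t)$ be an interval, and omit the argument $I$. If $\rho_j\ge\rho_\circ$, then
\begin{equation}\label{eq:uj}
u_j\lesssim\rho_ju_{-j}+\log(1+\rho_j^2V)+\rho_j^2\min\{\eta,V\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:u}
u_{-*}\lesssim c_0\sqrt V,\qquad u\lesssim c_0\sqrt V+\log(1+V)+\eta .
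\end{equation}
\end{lemma}

\begin{proof}
Let $I$ start at $s_0$, where $\phi_j(s_0)\le1$. By \eqref{eq:dj}, for $s\in I$,
\[
\phi_j(s)\le2+C\rho_ju_{-j}(I)-c\,u_j([s_0,s)).
\]
Put $x=\rho_j^2V$ and $m=\log(1+x)/(2L)$. The steps $s$ with $c\,u_j([s_0,s))\le C\rho_ju_{-j}(I)+m$ form an initial segment of $I$. All but the last of them contribute $O(\rho_ju_{-j}+m)$ to $u_j$ in total. The last contributes $O(\rho_j^2\min\{\eta,V\})$. At the remaining steps $\phi_j(s)\le2-m$. By Lemma~\ref{lem:attn}(iii) they contribute $O(xe^{-2Lm})$, and $xe^{-2Lm}=x/(1+x)\le\log(1+x)$. This proves \eqref{eq:uj}.

We use $\log(1+x)\le\sqrt x$ and $\min\{\eta,V\}\le\sqrt{\eta V}$. For a large $j\ne*$ we have $\rho_j\sqrt\eta\le1$, so \eqref{eq:uj} gives $u_j\lesssim\rho_j(u+\sqrt V)$. These masses $\rho_j$ sum to at most $\delta$.

For the small distractors, $\sum_jA_j^2\lesssim\theta B\sum_jA_j\le\theta B^2$. Their total contribution to $u$ is $O(\theta V)$, which is $O(\delta\sqrt V)$ by Lemma~\ref{lem:budget}. Together with \eqref{eq:uj} for $j=*$, we obtain
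\[
u_{-*}\lesssim\delta\big(u_{-*}+u_*+\sqrt V\big),\qquad u_*\lesssim u_{-*}+\log(1+V)+\min\{\eta,V\}.
\]
Substitute the second inequality into the first and absorb the term $O(\delta u_{-*})$. This gives $u_{-*}\lesssim\delta\sqrt{\bar\eta V}\le c_0\sqrt V$, and \eqref{eq:u} follows.
\end{proof}

\begin{lemma}[Excursions]\label{lem:exc}
Every distractor satisfies $\phi_j(t)\le C\sqrt{c_0}$.
\end{lemma}

\begin{proof}
Let $j$ be small. Sum \eqref{eq:dj} over $[0,t)$ and use \eqref{eq:u} and Lemma~\ref{lem:budget}:
\[
\phi_j(t)\le C\theta(\sqrt V+\eta)+CW_t\lesssim\delta\bar\eta+W_t\lesssim c_0 .
\]

Let $j$ be large and $t\ge1$. Let $s_0<t$ be the last time with $\phi_j(s_0)\le0$, which exists because $\phi_j(0)=0$. If $j\ne*$ then $\rho_j\le\delta$. If $j=*$ then $\sum_{i\ne j}A_i^2\le\max_{i\ne j}A_i\lesssim\delta$. In both cases \eqref{eq:dj} gives $\phi_j(s_0+1)\le C(\eta\delta+W_t)\lesssim c_0$.

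On $I=[s_0+1,t)$ we have $\phi_j>0$. Put $x=\rho_j\sqrt{V(I)}$. Then $u_j(I)\gtrsim x^2$ by Lemma~\ref{lem:attn}(iv). If $j=*$, then \eqref{eq:u} gives $\rho_ju_{-j}(I)\lesssim c_0x$. If $j\ne*$, then \eqref{eq:u} and $\log(1+V)\lesssim V^{1/4}$ give
\[
\rho_ju_{-j}(I)\lesssim c_0x+\sqrt{\rho_jx}+\rho_j\eta\lesssim\sqrt{c_0}\,(1+x).
\]
Summing \eqref{eq:dj} over $I$ yields $\phi_j(t)\le C\sqrt{c_0}(1+x)-cx^2$. The maximum of the right side over $x\ge0$ is $O(\sqrt{c_0})$.
\end{proof}

For small $c_0$, Lemmas~\ref{lem:budget} and~\ref{lem:exc}, applied to every cluster, give Hypothesis~\ref{ih} at time $t$. It also holds at time $0$. By induction, \emph{for each $t\le\bar T$, the hypothesis and all the estimates above hold up to time $t$ on the event $\cG_t$.}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\E_t$ denote expectation given the first $t$ steps. On $\cG_t$, Lemmas~\ref{lem:grad} and~\ref{lem:attn}(i) show that good samples contribute $\asymp\eta g(\phi(t))/K$ to $\E_t\dot\phi(t)$. Here we use the independence of the mask and the amplitudes. Bad samples contribute between $0$ and $O(\eta\xi/K)$. Since $\phi\lesssim\Lambda$, we have $g(\phi)\gtrsim\rho e^{-2U\phi}\ge e^{-C\Lambda}\ge\xi$ for small $c_0$. Therefore
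\begin{equation}\label{eq:drift}
\E_t\dot\phi(t)\asymp\frac\eta K\,g(\phi(t))\qquad\text{on }\cG_t .
\end{equation}
Write $H_t=H(\phi(t))$. By \eqref{eq:slow}, $H_{t+1}-H_t\asymp\dot\phi(t)/g(\phi(t))$ whenever $\dot\phi(t)=O(1)$. This is always the case if $\eta\le1$, and then
\begin{equation}\label{eq:clock}
\E_t[H_{t+1}-H_t]\asymp\eta/K\qquad\text{on }\cG_t .
\end{equation}

Put $R=R(c\epsilon)$ and $\tau=H(R)$ with $c\le1/8$ small. By Theorem~\ref{thm:tau}a, $1\lesssim\tau\lesssim1/(\rho\epsilon)\le M$, so $T_k^\star<\bar T$. By \eqref{eq:loss}, on $\cG_t$,
\begin{equation}\label{eq:equiv}
\phi(t)\ge R\ \Longrightarrow\ \cL_{k,p}(Q^{(t)})\le\epsilon\ \Longrightarrow\ H_t\ge\tau_k(C\epsilon).
\end{equation}

\paragraph{Parts 1 and 2.} For GD with $\eta\le1$, \eqref{eq:clock} gives $H_t\asymp\eta t/K$ for $t\le\bar T$. Both parts follow from \eqref{eq:equiv}.

For $\eta>1$, count the steps that end with $\phi<R$. At most $R\lesssim\log M$ of them have $\dot\phi>1$. By \eqref{eq:drift}, each of the others raises $H_t$ by $\gtrsim\eta/K$, so there are $O(K\tau/\eta)$ of those. Part 1 follows because $\phi$ is nondecreasing.

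\paragraph{Part 3.} The first claim follows from $\ell_p\asymp B^2$. Since $1-\sigma(z,\phi)$ is nonincreasing in $z$,
\[
(1-\sigma(z,\phi))^2\,\PP(z_{n_k}\le z)\le\lambda(\phi)\le\epsilon .
\]
Lemma~\ref{lem:attn}(i) now gives the second claim on good masks.

\paragraph{Part 4.} Let $\mathcal A_t=\cG_t\cap\{\phi(t)<R\}$, a decreasing sequence of events. On $\mathcal A_t$, the point $\phi(t)$ lies in a subinterval of $[0,R]$ of length $1/(2U)$. So \eqref{eq:slow} gives $1/g(\phi(t))\lesssim\tau$, and hence $0\le(H_{t+1}-H_t)/\tau\le C$. On $[0,C]$ we have $e^{-x}\le1-cx$. By \eqref{eq:clock},
\[
\E\big[e^{-H_{t+1}/\tau}\one_{\mathcal A_{t+1}}\big]\le\Big(1-\frac{c\eta}{K\tau}\Big)\E\big[e^{-H_t/\tau}\one_{\mathcal A_t}\big].
\]
Since $H_t<\tau$ on $\mathcal A_t$, we get $\PP(\mathcal A_t)\le\exp(1-c\eta t/(K\tau))$. This is at most $\beta$ once $t\ge T_k^\star\log(e/\beta)$. On $\cG_{\bar T}\setminus\mathcal A_t$ we have $\phi\ge R$ from time $t$ on, which gives parts 1 and 3.

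For the lower bound, \eqref{eq:clock} gives $\E[H_t\one_{\cG_t}]\lesssim\eta t/K$. By Markov's inequality, monotonicity of $H_t$ and \eqref{eq:equiv}, the probability that $\cL_{k,p}\le\epsilon$ at some time up to $t$ is at most $C\eta t/(K\tau_k(C\epsilon))+M^{-5}$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

Every target has $\rho_kP\gtrsim P^{\kappa_s}$, so Assumption~\ref{ass}(a) holds. Since $\Lambda\le\sqrt P\le P^{1-\kappa_s}$, we have $\theta_k\gtrsim P^{-1/5-(1-\kappa_s)/2}$. A local area has mass $\Theta(P^{-(1-\kappa_s)})=O(P^{-1/20}\theta_k)$. Thus only the global area can be large, and (b) holds. Theorems~\ref{thm:main} and~\ref{thm:tau}a,c give the upper bounds.

The matrix $Q=x\,e_p\sum_kv_{k,n_k}^\top$ satisfies Hypothesis~\ref{ih} for every $x\ge0$. Letting $x\to\infty$ in \eqref{eq:loss} shows that $\cL_p^\star\le C\xi\le\epsilon$. So the excess loss is larger than $\epsilon$ as long as $\cL_{k,p}>2\epsilon/\gamma$ for all $k$. The lower bounds follow from part 2 of Theorem~\ref{thm:main} at accuracy $2\epsilon/\gamma$, and Theorem~\ref{thm:tau}a,b at accuracy $2C\epsilon/\gamma$. \qed

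\begin{remark}[Attention is not uniform over amplitudes]\label{rem:unif}
In the two-scale model take $K=\eta=1$, a local patch $p$, and $\epsilon=P^{-\alpha}$ with $\alpha$ fixed. Let $z=L$ with probability $e^{-P}$, and $z=U$ otherwise. By Lemma~\ref{lem:attn}(i), the bound $B^2=O(\epsilon)$ at $z=L$ on a good mask requires
\[
\phi\ge x_1:=L^{-1}\log\big(1/(\rho\sqrt\epsilon)\big)-O(1).
\]
For $x\le x_1$, \eqref{eq:f} gives $g(x)\lesssim\rho^{-2}e^{-2Ux}$, so $H(x_1)\gtrsim\rho^{2-2r}\epsilon^{-r}$. By \eqref{eq:clock}, GD needs $\Omega(\min\{\epsilon^{-r},\bar T\})$ steps to get there. For large $\alpha$ this exceeds both \eqref{eq:old} and \eqref{eq:new}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:dyn}}

Part a is \eqref{eq:clock}, and the bound on $\Upsilon_q$ is in Lemma~\ref{lem:budget}. In the present setting, every local distractor has $\bar\rho_j\lesssim\rho$, so $\sum_{j\ne1}A_j^2\lesssim\rho B^2$. Also $\Lambda\lesssim\rho_1/\rho\le1/\rho$. Write $V_t=V([0,t))$.

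\paragraph{The accumulated error.} We have $V_t\le\eta t/K$, and $V_t\lesssim1/\rho$ by Lemma~\ref{lem:budget}. While $\phi(s)\le1$, we have $A\lesssim\rho$, $\langle B^2\rangle_s\asymp\eta/K$ and $\dot\phi(s)\lesssim\rho\langle B^2\rangle_s+b_s$. So $\phi(t)>1$ implies $V_t\gtrsim1/\rho$. Treating the cases $\phi(t)\le1$ and $\phi(t)>1$ separately, we obtain
\[
V_t\asymp\min\{\eta t/K,1/\rho\},\qquad \sum_{s<t}\langle AB^2\rangle_s\lesssim\rho_1V_t .
\]
Put $y=-\phi_1\ge-1$ and $x=\rho_1^2V_t$. For part b, it suffices to show that $y(t)=\Theta(\log(1+x))+O(W_t)$.

\paragraph{Upper bound in b.} Let $d_s=\rho_1^2\langle B^2\rangle_s+\rho_1\langle AB^2\rangle_s$. Then $d_s\lesssim1$ and $\sum_{s<t}d_s\lesssim x$. Lemmas~\ref{lem:grad} and~\ref{lem:attn}(iii) give
\[
\dot y(s)\le Ce^{-Ly(s)}d_s+Cb_s .
\]
Suppose that $y(t)>L^{-1}\log(1+x)$, and consider the last earlier time at which $y$ is at most this level. Apart from the terms $b_s$, the next step adds $O(\min\{1,x\})$, and all later steps together add $O(x/(1+x))$. So $y(t)\le C\log(1+x)+CW_t$.

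\paragraph{Lower bound in b.} Lemmas~\ref{lem:grad} and~\ref{lem:attn}(iii),(iv) give
\[
\dot y(s)\ge\big(c\rho_1^2e^{-2U\max\{y(s),0\}}-C\rho_1\rho\big)\langle B^2\rangle_s-Cb_s .
\]
Put $Y=y(t)+C\rho_1\rho V_t+CW_t$. Summing from $s$ to $t$ shows that $y(s)\le Y$ for all $s\le t$, and in particular $Y\ge0$. Summing from $0$ to $t$ then gives $Y\ge cxe^{-2UY}$. Since $Ye^{2UY}\le e^{(2U+1)Y}-1$, we get $Y\gtrsim\log(1+x)$.

It remains to check that $\rho_1\rho V_t=(\rho/\rho_1)x$ is $o(\log(1+x))$. We have $x\le\bar x:=C\rho_1^2/\rho$, and $x/\log(1+x)$ is increasing. So the ratio of the two quantities is $O(\rho_1/\log(1+\bar x))$. If $\rho_1\ge P^{-1/5}$, then $\bar x\gtrsim P^{1/10}$ and the ratio is $O(1/\log P)$. Otherwise $1/\log(1+\bar x)\le1+1/\bar x$ bounds it by $O(\rho_1+\rho/\rho_1)=o(1)$.

\paragraph{Part c.} We have $u_{-1}\lesssim\rho V_t\lesssim1$, so \eqref{eq:uj} gives $u_1\lesssim\log P$. For a local distractor $j$,
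\[
|\dot\phi_j(s)|\lesssim\rho\,\langle A_1^2+\rho B^2+AB^2\rangle_s+b_s .
\]
Summing over $s<t$ gives $|\phi_j(t)|\lesssim\rho\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:many}}

Lemma~\ref{lem:grad} does not use Assumption~\ref{ass}, so it applies here. Call clusters $1,\dots,K-1$ the \emph{majority} and cluster $K$ the \emph{minority}. In this section put $N=|\cT|$ and $\rho=N/P$. Since $\Delta\le0$, the global mass satisfies $\rho_1^2\lesssim\rho$.

By symmetry, $\Upsilon_q$ is constant on each cell, and the majority clusters share one target correlation $\phi$. Let $\upsilon$ be the value of $\Upsilon_q$ on $\cT$, and put $\Gamma=1+\rho e^\upsilon$. In the minority, $\cT$ is a distractor. Let $\chi$ be its FP correlation and $A_\cT$ the attention on its visible patches.

We consider only $t\le P^4/\eta$. Call a mask \emph{typical} if it hides a fraction between $\gamma/2$ and $(1+\gamma)/2$ of every cell. The other masks have probability $e^{-\Omega(N)}$, and they change each correlation by $e^{-\Omega(N)}$ over the whole time range. We omit these additive errors and estimate attention on typical masks only. Define
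\[
J_t=\frac{\eta\rho}K\sum_{s<t}\frac1{\Gamma(s)},\qquad u_t=\frac\eta K\sum_{s<t}\E\big[A_\cT(s)^2\mid\text{minority},\ p\in\cM,\ \text{typical mask}\big].
\]

\begin{hypothesis}\label{ih2}
We have $\Upsilon_q\le1$ for $q\notin\cT$. All FP correlations other than those of the majority targets are at most $1$.
\end{hypothesis}

\paragraph{Step 1: the hypothesis holds while $J_t\le c_1$, for a small constant $c_1$.}
Assume that it holds before time $t$. Lemma~\ref{lem:grad} gives $\sum_q\Upsilon_q=0$. By Jensen's inequality, the total weight of the masked patches is
\[
\gtrsim\sum_qe^{\Upsilon_q}\ge\max\{P,Ne^\upsilon\}\ge P\Gamma/2 .
\]
So $a_q\lesssim1/(P\Gamma)$ for $q\notin\cT$ in every cluster. It follows that $S\lesssim(\rho_1^2+\rho)/\Gamma^2\lesssim\rho/\Gamma$ in the majority. In the minority,
\[
A\lesssim\rho/\Gamma,\qquad S-L^2A_\cT^2\lesssim\rho/\Gamma,\qquad A_\cT\lesssim e^{L\chi},\qquad 1-A_\cT\gtrsim1 .
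\]
Lemma~\ref{lem:grad} now gives the following bounds at time $t$.
\begin{itemize}
\item The minority target correlation is $O(J_t)$.
\item We have $\chi(t)\le CJ_t-cu_t$, and likewise at earlier times. Once $u_s$ exceeds a large multiple of $\log P$, this forces $A_\cT^2\le P^{-4}$. Hence $u_t\lesssim\log P$.
\item Every other distractor correlation is at most $C\rho_1(J_t+u_t)=o(1)$.
\item For $q\notin\cT$, we have $h_q\le S$ in the majority and $h_q\lesssim1$ in the minority. Since $K\le P$, this gives $\Upsilon_q(t)\le CKJ_t/P+CJ_t/N\lesssim J_t$.
\end{itemize}
For small $c_1$, the hypothesis therefore holds at time $t$.

\paragraph{Step 2: the correlation $\upsilon$ is almost nondecreasing.}
Let $\omega$ be the attention on patches outside $\cT$. A majority sample has
\[
\sum_{q\in\cT}a_qh_q=L^2AB\omega+S(1-\omega)\ge0 .
\]
For a minority sample, this sum is $O(A_\cT^2+\rho/\Gamma)$ in absolute value. Let $\upsilon^+$ be the accumulated contribution of the majority to $\upsilon$. Then $\upsilon^+$ is nondecreasing from $0$, and $\upsilon=\upsilon^++O(\log P/N)$ while $J_t\le c_1$. Counting weights as in Step 1, the majority also satisfies
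\begin{equation}\label{eq:odds}
A/B\asymp e^{L\phi}\rho e^\upsilon/\Gamma .
\end{equation}
Choose a constant $R\ge1$ so large that, by \eqref{eq:odds}, $\phi\ge R$ and $\rho e^\upsilon\ge1$ imply $\cL_{k,p}\le\epsilon$ for $k<K$. From now on constants may depend on $R$.

\paragraph{Step 3: the majority is learned quickly.}
For $t=O(P/\eta)$ we have $J_t\le\eta\rho t/K=O(1/D)=o(1)$, so Steps 1 and 2 apply. While $\phi<R$, \eqref{eq:odds} gives $B\asymp1$ and $A\asymp\rho e^\upsilon/\Gamma$ in the majority. Hence
\[
\dot\phi\asymp\frac\eta K\cdot\frac{\rho e^\upsilon}\Gamma .
\]
Suppose in addition that $\rho e^{\upsilon^+}\le D$. Then $\upsilon\lesssim\log P$, and Jensen's inequality gives
\[
\sum_{q\notin\cT}e^{\Upsilon_q}\ge(P-N)e^{-N\upsilon/(P-N)}\gtrsim P .
\]
The total weight of all patches is $O(P\Gamma)$, so $\omega\gtrsim1/\Gamma$. Therefore
\begin{equation}\label{eq:ups}
\dot\upsilon^+\gtrsim\frac\eta N\cdot\frac{\rho e^\upsilon}{\Gamma^2}\asymp\frac D\Gamma\,\dot\phi .
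\end{equation}
Since $\dot\upsilon^+=O(1/N)$, we may compare sums with integrals. The number of steps with $\phi<R$ and $\rho e^{\upsilon^+}\le D$ is at most a constant times
\[
\frac N\eta\int_0^{1+\log(D/\rho)}\frac{(1+\rho e^x)^2}{\rho e^x}\,dx\lesssim\frac N\eta\Big(\frac1\rho+\log P+D\Big)\lesssim\frac P\eta .
\]
A step with $\phi<R$ and $\rho e^{\upsilon^+}>D$ has $\dot\phi\gtrsim\eta/K$, so there are $O(K/\eta)$ such steps. Thus $\phi$ first reaches $R$ at a time $t_0=O(P/\eta)$.

We claim that $\rho e^{\upsilon^+(t_0)}\gtrsim D$. We may assume that this quantity is at most $D$. Multiply \eqref{eq:ups} by $\Gamma$ and sum over the steps before $t_0$. This gives
\[
\upsilon^+(t_0)+\rho e^{\upsilon^+(t_0)}\gtrsim D .
\]
The first term is $O(\log P)=o(D)$, which proves the claim.

\paragraph{Step 4: the minority is delayed.}
For $t\ge t_0$, as long as $J_t\le c_1$, Step 2 gives $\rho e^{\upsilon(t)}\gtrsim D$. Hence
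\[
J_{t+1}\lesssim\frac1D+\frac{\eta\rho(t+1)}{KD}=\frac1D+\frac{\eta(t+1)}{D^2P}.
\]
By induction, $J_t\le c_1$ for all $t\le c_\epsilon D^2P/\eta$, and this range lies within $t\le P^4/\eta$. For $t_0\le t\le c_\epsilon D^2P/\eta$ we therefore have $\phi\ge R$ and $\rho e^\upsilon\ge1$. This gives the claims about the majority loss and about $\Upsilon_q$. In the minority, $A\lesssim\rho=o(1)$ on typical masks, so $\cL_{K,p}\ge(1-o(1))L^2/2\ge L^2/4$. \qed

\end{document}
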